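# A Worst-Case Perspective on Contractions of Random Tensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Contracting a Gaussian symmetric tensor of order $d\ge3$ and dimension $N$ with $d-2$ copies of a fixed unit vector gives a matrix whose spectrum obeys a semicircle law. In applications, however, the vector depends on the tensor, and this dependence alone can push eigenvalues beyond the edge of the semicircle. We determine how far this effect can go. The largest number of eigenvalues that a contraction can have above the edge is asymptotic to $\sqrt{N\log N/(6\pi)}$, for every order $d$.

We also obtain sharp asymptotics for thresholds on both sides of the edge. In particular, the largest Kolmogorov distance between the spectral measure of a contraction and the semicircle law is asymptotic to $\log N/(2\pi\sqrt N)$. Neither extreme is attained at an eigenvector of the tensor. The proofs reduce the optimization over the sphere to energy estimates for a single random matrix.

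## 1 Introduction

Many questions about a tensor can be turned into questions about matrices by contracting it with vectors. Goulart, Couillet and Comon (2022) developed this idea for the spiked model

$$\mathcal Y=\lambda\,x_\star^{\otimes d}+\frac1{\sqrt N}\mathcal W, \tag{1}$$

where $x_\star$ is a unit vector and $\mathcal W$ is a symmetric Gaussian tensor. They introduced the *contraction ensemble*, the family of all matrices $\mathcal Y\cdot v^{d-2}$ with $v\in\mathbb S^{N-1}$. For deterministic $v$, they showed that the spectral measure converges to a semicircle law on $[-\beta_d,\beta_d]$, where $\beta_d=2/\sqrt{d(d-1)}$.

The contractions of practical interest use vectors computed from $\mathcal Y$. The same authors observed that, at a local maximum of the likelihood, the contraction has an isolated eigenvalue even if $\lambda=0$. An eigenvalue beyond the edge, which we call an *outlier*, therefore need not reflect any signal.

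**Spectra of data-dependent contractions.** This observation raises two questions about the ensemble as a whole.

1. (*Spurious outliers*) How many outliers can be produced by the choice of $v$?
2. (*Uniform semicircle law*) How far from the semicircle law can the spectrum of a contraction be?

The answers are the best guarantees that hold for every rule for selecting $v$. They also describe the Hessians of the pure spherical $d$-spin Hamiltonian, which are multiples of these contractions.

**Related work.** For deterministic vectors, Au and Garza-Vargas (2023) extended the semicircle law to non-Gaussian entries and to families of contractions, and Bonnin (2024) treated tensor-valued contractions. Mukherjee and Talukdar (2025) studied the edge of a fixed contraction. They found that one eigenvalue separates from each side of the spectrum when $d\ge4$, and none does when $d=3$.

The closest uniform result that we know of is Lemma 3 of Subag (2021). It implies that, for fixed $\varepsilon>0$, all contractions have at most some constant number of eigenvalues at distance more than $\varepsilon$ from the support. Its method combines a net with the large deviation principle of Ben Arous and Guionnet (1997), and also gives uniform weak convergence to the semicircle law. It neither identifies the constant nor shows that many outliers occur. Lerario and Lundberg (2013) used a net to bound the largest index in the span of a fixed number of Gaussian matrices.

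For a single matrix, the largest deviation of the eigenvalue counting function has order $\log N$, with known constants (Claeys et al., 2021; Bourgade et al., 2025). Macroscopic deviations of the number of eigenvalues above a threshold were computed by Coulomb gas methods by Majumdar et al. (2011) and Pérez Castillo (2014). We use the two-interval equilibrium densities found in these last two works.

**Summary of contributions.** We answer both questions with sharp constants, which depend on neither $d$ nor $\lambda$. Three regimes appear, according to whether the threshold lies above, within or below a window of width $(\log N/N)^{1/3}$ around the edge.

The upper bounds rest on the fact that the spectrum of a contraction varies with $v$ far more slowly than the matrix does. For the lower bounds, a second moment argument first produces the desired spectrum with exponentially small probability. We then use the monotonicity of eigenvalues to raise that probability to nearly one.

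## 2 Preliminaries and main results

### 2.1 Random tensors and their contraction ensemble

Fix $d\ge3$. The tensor $\mathcal W$ has density proportional to $\exp(-\frac12\|\mathcal W\|_F^2)$ on the space of real symmetric tensors of order $d$ and dimension $N$. Contractions are defined by

$$(\mathcal W\cdot v^{d-2})_{ij}=\sum_{i_3,\dots,i_d}W_{iji_3\dots i_d}\,v_{i_3}\cdots v_{i_d}.$$

We multiply contractions of $\mathcal Y$ by $2/\beta_d$, so that the limiting law $\rho$ has density $\rho(x)=\frac1{2\pi}\sqrt{(4-x^2)_+}$.

For a symmetric matrix $X$, let $\mu(X)=(\mu_1(X),\dots,\mu_N(X))$ list its eigenvalues in decreasing order, and let $\mathcal N(X,E)=\#\{i:\mu_i(X)\ge E\}$. For a probability measure $\nu$, put $F_\nu(E)=\nu([E,\infty))$. We abbreviate $F_\rho$ to $F$.

**Definition 1** (Maximal counting function). For the model (1),

$$\mathcal N^\star(E):=\max_{v\in\mathbb S^{N-1}}\mathcal N\Big(\frac2{\beta_d}\,\mathcal Y\cdot v^{d-2},\,E\Big).$$

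Thus $\mathcal N^\star(2)$ is the largest possible number of outliers above the edge. Throughout,

$$w:=(\log N/N)^{1/3}.$$

We write $a\sim b$ if $a/b\to1$, and $a\ll b$ if $a/b\to0$. Thresholds are deterministic and may depend on $N$. Almost sure statements hold under any coupling of the different dimensions.

### 2.2 Main results

#### 2.2.1 The largest number of outliers

For $s\in\mathbb R$ and $t\ge0$, define

$$K_s(t):=\frac1\pi\int_0^\infty\sqrt{\Big(\frac ty-y-s\Big)_+}\,dy,\qquad I_s(t):=\pi\int_0^tK_{-s}\,dK_s .$$

Both functions are jointly continuous, and both increase strictly to infinity in $t$. Let $t_s$ be the unique solution of $I_s(t)=1/12$.

**Theorem 2.** *For every fixed $s\in\mathbb R$, almost surely,*

$$\mathcal N^\star(2+sw)\sim K_s(t_s)\sqrt{N\log N}.$$

*In particular,*

$$\mathcal N^\star(2)\sim\sqrt{\frac{N\log N}{6\pi}}.$$

The second formula follows from the first because $I_0=\frac\pi2K_0^2$. Farther from the edge, the count takes a simpler form.

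**Theorem 3.** *If $w\ll\varepsilon\ll1$, then almost surely*

$$\mathcal N^\star(2+\varepsilon)\sim\frac38\,\varepsilon^{-3/2}\log\frac1\varepsilon .$$

Since $\varepsilon$ may vanish arbitrarily slowly, this gives the small-$\varepsilon$ behavior of the best constant in Subag's lemma for pure models. Inverting the formula shows that, for $1\ll k\ll\sqrt{N\log N}$,

$$\max_v\mu_k\Big(\frac2{\beta_d}\mathcal Y\cdot v^{d-2}\Big)-2\sim\Big(\frac{\log k}{4k}\Big)^{2/3}.$$

#### 2.2.2 The worst-case error in the semicircle law

**Theorem 4.** *If $w\ll\varepsilon\le2$, then almost surely*

$$\mathcal N^\star(2-\varepsilon)-NF(2-\varepsilon)\sim\frac1\pi\sqrt{\frac32\,N\,\log\frac\varepsilon w\,\log\big(\varepsilon\sqrt N\big)} .$$

*Furthermore, almost surely,*

$$\max_{v\in\mathbb S^{N-1}}\ \sup_{E\in\mathbb R}\Big|\frac1N\mathcal N\Big(\frac2{\beta_d}\mathcal Y\cdot v^{d-2},E\Big)-F(E)\Big|\sim\frac{\log N}{2\pi\sqrt N}. \tag{2}$$

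For instance, the largest number of nonnegative eigenvalues of a contraction is $\frac N2+(\frac1{2\pi}+o(1))\sqrt N\log N$.

#### 2.2.3 Contractions with tensor eigenvectors

The eigenvectors of $\mathcal Y$ are the critical points of $u\mapsto\mathcal Y\cdot u^d$ on the sphere. Their contractions miss both extremes by a factor of order at least $\sqrt{\log N}$.

**Proposition 5.** *Fix $\lambda$. There is a constant $C$ such that, almost surely for large $N$, every eigenvector $u$ of $\mathcal Y$ gives a matrix $X=\frac2{\beta_d}\mathcal Y\cdot u^{d-2}$ with*

$$\mathcal N(X,2)\le C\sqrt N,\qquad \sup_E|\mathcal N(X,E)-NF(E)|\le C\sqrt{N\log N}.$$

## 3 From a single matrix to the contraction ensemble

The signal in (1) adds a matrix of rank at most one to each contraction, so it changes each count by at most one. It therefore suffices to study

$$M(v):=\sqrt{d(d-1)/N}\;\mathcal W\cdot v^{d-2}.$$

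### 3.1 The energy of a spectrum

A GOE matrix has the law $\gamma$ with density proportional to $\exp(-\frac N4\operatorname{tr}X^2)$. The cost of giving it a spectrum close to a compactly supported probability measure $\nu$ is measured by

$$\mathcal I(\nu):=\frac14\int x^2d\nu-\frac12\iint\log|x-y|\,d\nu\,d\nu-\frac38=\frac12\|\nu-\rho\|_*^2+\int\zeta\,d\nu . \tag{3}$$

Here, for a signed measure $\sigma$ of total mass zero,

$$\|\sigma\|_*^2:=-\iint\log|x-y|\,d\sigma\,d\sigma=\int_0^\infty|\hat\sigma(\xi)|^2\,\frac{d\xi}\xi .$$

The function $\zeta(x):=\frac{x^2}4-\frac12-\int\log|x-y|\,d\rho(y)$ vanishes on $[-2,2]$ and equals $\frac12\int_2^{|x|}\sqrt{y^2-4}\,dy$ elsewhere. In particular $\zeta(2+y)\ge\frac23y^{3/2}$, with asymptotic equality as $y\downarrow0$.

### 3.2 Three regimes

Each theorem involves a scale $m$ for counts, a scale $\eta$ for eigenvalue displacements, and an entropy $S$. In the setting of Theorem 4, we also put $L:=\frac32\log(\varepsilon/w)$.

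| | $m$ | $\eta$ | $S$ |
|---|---|---|---|
| Theorem 2 | $\sqrt{N\log N}$ | $w$ | $\frac1{12}\log N$ |
| Theorem 3 | $\varepsilon^{-3/2}\log(1/\varepsilon)$ | $\varepsilon$ | $\frac14\log(1/\varepsilon)$ |
| Theorem 4 | $\sqrt{NLS}$ | $m/(N\sqrt\varepsilon)$ | $\frac12\log(\varepsilon\sqrt N)$ |

In the last row, $S$ has order $\log N$, and direct substitution gives

$$1\ll L\le2S,\qquad \log(\varepsilon/\eta)\sim L,\qquad m\eta^2=(LS)^{3/2}e^{-2S},\qquad \frac S{N\eta^3}\le e^L. \tag{4}$$

In all three rows, for large $N$, we have $1\ll S\le\frac13\log N$ and $N^{-1/2}\le\eta\ll1$, as well as

$$m\eta^2=e^{-2S+o(S)},\qquad m\eta\gg\sqrt S,\qquad NS\log\Big(1+\frac S{N\eta^3}\Big)=O(m^2). \tag{5}$$

### 3.3 Which spectra occur

Fix one of these regimes. Our first reduction says that every contraction has a spectrum close to a measure of energy at most about $S/N$.

**Proposition 6.** *Fix $\delta>0$. Almost surely for large $N$, every $v\in\mathbb S^{N-1}$ admits a compactly supported probability measure $\nu$ with $N\mathcal I(\nu)\le(1+\delta)S$ and*

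$$NF_\nu(E+\delta\eta)-\delta m\le\mathcal N(M(v),E)\le NF_\nu(E-\delta\eta)+\delta m\qquad\text{for all }E.$$

The converse requires an energy bound at every resolution. Call a probability measure *admissible* if it has a density $f$ with $\int f\log f\le C$, and its quantile function is uniformly within $C\eta$ of that of $\rho$. Here $C$ is any constant independent of $N$. Let $W_2$ denote the $L^2$ distance between quantile functions.

**Proposition 7.** *Fix $\delta\in(0,\frac14)$, and let $\nu$ be admissible with $N\mathcal I(\nu)\le(1-3\delta)S$. Suppose that, uniformly in $r\in[e^{-(1-\delta)S},1]$, there are admissible measures $\nu^{(r)}$ with*

$$NW_2(\nu,\nu^{(r)})^2\le\frac{r^2}4,\qquad N\mathcal I(\nu^{(r)})\le(1-\delta)\log\frac1r+o(S). \tag{6}$$

*Then, for any sequence of thresholds $E$ and any fixed $\theta\in(0,1)$, almost surely for large $N$,*

$$\max_v\mathcal N(M(v),E)\ge NF_\nu(E+\theta\eta)-\theta m .$$

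*Remark 8.* If $NW_2(\nu,\rho)^2=O(m\eta^2)$, then (5) shows that (6) holds with $\nu^{(r)}=\rho$.

### 3.4 Discussion

The constant $1/\sqrt{6\pi}$ can be anticipated as follows. Moving $k\approx\sqrt N$ eigenvalues by about $N^{-1/3}$ changes the vector of eigenvalues by about $N^{-1/12}$ in Euclidean norm. That vector turns out to be almost Lipschitz in $v$, so the sphere offers about $N^{N/12}$ distinct attempts. Each succeeds with probability about $e^{-\pi k^2/2}$, and the two quantities balance at $k^2=N\log N/(6\pi)$. In the bulk, all resolutions contribute, as is usual for log-correlated fields. This is the reason for condition (6).

Our results do not give the limit of $\max_v\mu_k(M(v))$ for fixed $k\ge2$, because the entropy is then of the same order as our error terms. We also leave open the non-Gaussian case and the problem of finding an extremal vector efficiently.

## 4 Proof of the main results

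**Notational conventions.** The constants $c,C>0$ may depend on $d$ and on fixed parameters, but not on $N$. Inequalities are asserted for large $N$. The operator norm is written $\|\cdot\|$. Jointly Gaussian GOE matrices $X,X'$ have *correlation* $q$ if $\mathbb E[\operatorname{tr}(AX)\operatorname{tr}(BX')]=\frac{2q}N\operatorname{tr}(AB)$ for all symmetric $A,B$. A set of matrices is *invariant* if it is preserved by orthogonal conjugation. The standard Gaussian tools that we use are stated in Appendix B.

### 4.1 Estimates for a single matrix

The next two lemmas are proved in Appendix A. Let $\nu_X$ be the empirical spectral measure of $X$ convolved with the uniform law on $[0,N^{-2/3}]$. Then

$$\mathcal N(X,x)\le NF_{\nu_X}(x)\le\mathcal N(X,x-N^{-2/3}). \tag{7}$$

For admissible $\nu$, cut the convex hull of its support into intervals $D_1,\dots,D_N$ of mass $1/N$, ordered from right to left. Set

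$$A_\nu:=\{X:\mu_i(X)\in D_i\text{ for all }i\}.$$

**Lemma 9.**

*(a) For $\delta,J>0$, we have $\gamma\{X:\mathcal I(\nu_X)\ge J\}\le\exp(-(1-\delta)N^2J+C_\delta N)$.*

*(b) If $\nu$ is admissible, then $\gamma(A_\nu)\ge\exp(-N^2\mathcal I(\nu)-CN)$.*

*(c) If $\nu,\nu'$ are admissible, $X\in A_\nu$ and $X'\in A_{\nu'}$, then $\|\mu(X)-\mu(X')\|^2\le3NW_2(\nu,\nu')^2+C\eta$.*

**Lemma 10.** *Suppose that $\mathcal I(\nu)\le J$ and $0<h\le\frac14$.*

*(a) For $y>0$, we have $F_\nu(2+y)\le\frac32Jy^{-3/2}$.*

*(b) For $x\le2$ and $R\ge\max(h,2-x)$, we have $F(x+h)-\Delta\le F_\nu(x)\le F(x-h)+\Delta$, where*

$$\Delta=\frac1\pi\sqrt{2J\big(\log(R/h)+6\big)}+\frac32JR^{-3/2}.$$

*(c) For all real $x$, we have $F(x+4h)-\Delta'\le F_\nu(x)\le F(x-4h)+\Delta'$, where $\Delta'=C\sqrt{J\log(1+Jh^{-3})}$ and $C$ is absolute.*

### 4.2 Covariance of contractions

In an orthonormal basis beginning with $v$, the entries of $M(v)$ are independent up to symmetry. They have the GOE variances except in the first row and column. There the variance is $(d-1)/N$ off the diagonal and $d(d-1)/N$ on it. Rescaling these entries gives a GOE matrix $G(v)$, linear in $\mathcal W$, with

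$$\operatorname{rank}(G(v)-M(v))\le2. \tag{8}$$

For symmetric $A,B$, we claim that

$$\mathbb E\big[\operatorname{tr}(AG(v))\operatorname{tr}(BG(v'))\big]=\frac2N\langle v,v'\rangle^{d-2}\operatorname{tr}(AB)+O\Big(\frac{\|A\|\|B\|}N\Big). \tag{9}$$

With $M$ in place of $G$, the left side is $d(d-1)/N$ times the average of $\langle\pi(A\otimes v^{\otimes(d-2)}),B\otimes v'^{\otimes(d-2)}\rangle$ over all permutations $\pi$ of the $d$ indices. The $2(d-2)!$ permutations that match both indices of $A$ with those of $B$ give the main term. Every other scalar product is at most $\|A\|\|B\|$ in absolute value. Passing to $G$ changes $A$ and $B$ by matrices of rank at most two and of norms $O(\|A\|)$ and $O(\|B\|)$. This affects only the error term.

### 4.3 Regularity of the spectrum and proof of Proposition 6

Let $T_j$ be a $2^{-j}$-net of the sphere with $|T_j|\le(3\cdot2^j)^N$, and let $v_j$ be a point of $T_j$ nearest to $v$. The distance $\|M(v)-M(v')\|_F$ typically has order $\sqrt N\|v-v'\|$ for nearby points. For eigenvalues, the factor $\sqrt N$ disappears.

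**Lemma 11.** *With probability at least $1-e^{-N}$, for all $v$ and all $j\ge1$,*

$$\|\mu(M(v))-\mu(M(v_j))\|\le C\sqrt j\,2^{-j}.$$

*Proof.* Move $v$ along a geodesic at unit speed. At any fixed time, $M(v)$ almost surely has simple spectrum, with unit eigenvectors $u_i$, and $\dot\mu_i=u_i^{\mathsf T}\dot Mu_i$.

Put $\Pi=I-vv^{\mathsf T}$ and use a basis beginning with $v$. The matrix $M(v)$ involves tensor entries with at least $d-2$ indices equal to $1$. Since $\dot v\perp v$, the matrix $\Pi\dot M\Pi$ involves entries with exactly $d-3$ such indices. The two matrices are therefore independent.

The map $X\mapsto(u_i^{\mathsf T}Xu_i)_i$ does not increase Euclidean norms. Hence, given $M(v)$, the vector $(u_i^{\mathsf T}\Pi\dot M\Pi u_i)_i$ is centered Gaussian with covariance at most $(C/N)I$. It differs from $\dot\mu$ by at most $\|\dot M-\Pi\dot M\Pi\|_F\le2\|\dot Mv\|$. The vector $\dot Mv$ is also centered Gaussian with covariance at most $(C/N)I$. Thus $\mathbb E\exp(cN\|\dot\mu\|^2)\le C^N$.

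Integrating along a shortest geodesic and using Jensen's inequality, we obtain

$$\mathbb E\exp\Big(cN\frac{\|\mu(M(v))-\mu(M(v'))\|^2}{\|v-v'\|^2}\Big)\le C^N.$$

Now take a union bound over $j\ge1$ and $(v,v')\in T_j\times T_{j+1}$. With probability at least $1-e^{-N}$, all these pairs satisfy $\|\mu(M(v))-\mu(M(v'))\|\le C\sqrt j\,\|v-v'\|$. Summing along $v_j,v_{j+1},\dots$ proves the lemma. ∎

*Proof of Proposition 6.* Choose $j$ so that $2^j$ is within a factor two of $e^{(1+\delta/2)S}$. Then $|T_j|\le e^{(1+\delta/2+o(1))NS}$. By Lemma 9(a), outside an event of probability $e^{-N}$, every $v'\in T_j$ satisfies $N\mathcal I(\nu_{G(v')})\le(1+\delta)S$.

By Lemma 11 and (5), the number of indices $i$ with $|\mu_i(M(v))-\mu_i(M(v_j))|>\delta\eta/2$ is at most $Cj4^{-j}/\eta^2=o(m)$, uniformly in $v$. Take $\nu=\nu_{G(v_j)}$, and apply (7), (8) and the Borel–Cantelli lemma. ∎

### 4.4 Two comparison inequalities

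The first inequality adapts the interpolation proof of the Sudakov–Fernique inequality in Chatterjee (2005). It says that increasing the correlations can only lower the expected maximum, up to a small error.

**Lemma 12.** *Let $\Phi(X)$ be the average of $\mu_i(X)$ over a fixed set of $\ell$ indices. Let $v_1,\dots,v_n$ be unit vectors, and let $X_1,\dots,X_n$ be jointly Gaussian GOE matrices with correlations $q_{ij}\ge\langle v_i,v_j\rangle^{d-2}$. Then*

$$\mathbb E\max_i\Phi(G(v_i))\ge\mathbb E\max_i\Phi(X_i)-\frac C\ell\sqrt{\frac{\log n}N}.$$

*Proof.* The function $\Phi$ is Lipschitz, and $0\preceq\nabla\Phi\preceq I/\ell$ almost everywhere. Mollification preserves these bounds and approximates $\Phi$ uniformly, so we may assume that $\Phi$ is smooth.

Take the two families independent. For $b>0$, set $Z_i=\sqrt t\,G(v_i)+\sqrt{1-t}\,X_i$ and $\psi(t)=b^{-1}\mathbb E\log\sum_ie^{b\Phi(Z_i)}$. Let $p_i$ be the probability weights proportional to $e^{b\Phi(Z_i)}$. In Gaussian interpolation the terms with $i=j$ cancel, because $G(v_i)$ and $X_i$ have the same law. By (9),

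$$\psi'(t)=\frac bN\,\mathbb E\sum_{i\ne j}p_ip_j\Big[\big(q_{ij}-\langle v_i,v_j\rangle^{d-2}\big)\operatorname{tr}\big(\nabla\Phi(Z_i)\nabla\Phi(Z_j)\big)+O(\ell^{-2})\Big].$$

The trace is nonnegative, so $\psi'(t)\ge-Cb/(N\ell^2)$. Replacing the soft maximum by the maximum costs at most $b^{-1}\log n$. Optimize over $b$. ∎

The second inequality follows from the Gaussian case of the Harnack inequality of Wang (1997). We include the short argument.

**Lemma 13.** *Let $0<r\le1$. Let $A,B$ be invariant sets such that $\|\mu(Y)-\mu(Y')\|\le r$ for all $Y\in A$ and $Y'\in B$. If the GOE matrices $X,X'$ have correlation $1-r^2$, then*

$$\mathbb P\{X\in A,\ X'\in A\}\le e^{N/2}\,\gamma(A)^2/\gamma(B).$$

*Proof.* Define $Pf(Y)=\mathbb Ef(\sqrt{1-r^2}\,Y+rG)$, where $G$ has law $\gamma$. This operator is self-adjoint on $L^2(\gamma)$. With $f=P\mathbf 1_A$, the probability in question is $\|f\|_2^2$. A Gaussian change of mean and the Cauchy–Schwarz inequality give

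$$(Pf(Y))^2\le P(f^2)(Y')\exp\Big(\frac{N\|Y-Y'\|_F^2}{2r^2}\Big).$$

Both $Pf$ and $P(f^2)$ are invariant under conjugation, so we may replace $\|Y-Y'\|_F$ by $\|\mu(Y)-\mu(Y')\|$. Integrating over $Y'\in B$ gives $Pf\le e^{N/4}\gamma(B)^{-1/2}\|f\|_2$ on $A$. Insert this into $\|f\|_2^2=\int_APf\,d\gamma$. ∎

### 4.5 Proof of Proposition 7

Put $A=A_\nu$, $k=\lfloor NF_\nu(E+\theta\eta)\rfloor$ and $\ell=\lfloor\theta m/3\rfloor$. We may assume that $k>2\ell$, since otherwise the claim is trivial. Every $X\in A$ satisfies $\mu_k(X)\ge E+\theta\eta$.

For GOE matrices with correlation $1-r^2$, uniformly in $r\in(0,1]$,

$$\frac{\mathbb P\{X\in A,\ X'\in A\}}{\gamma(A)^2}\le r^{-(1-\delta)N}e^{o(NS)}. \tag{10}$$

Indeed, if $r\ge e^{-(1-\delta)S}$, then $\eta\le m\eta^2\ll r^2$. Lemma 9(c) and (6) allow us to apply Lemma 13 with $B=A_{\nu^{(r)}}$, and Lemma 9(b) bounds $\gamma(B)$. For smaller $r$, the ratio is at most $1/\gamma(A)\le e^{(1-2\delta)NS}\le r^{-(1-\delta)N}$.

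**Step 1: an auxiliary family.** Let $r_0=e^{-\alpha S}$, where the constant $\alpha\in(0,1)$ will be chosen in Step 3. By volume comparison, we can choose:

- a $4r_0$-separated set $Z$ in the ball of radius $\frac12$ in $\mathbb R^{N-1}$, with $|Z|\ge(8r_0)^{-(N-1)}$;
- an $e^{-S}$-separated set $U\subset\mathbb S^{N-2}$ with $|U|\ge e^{(N-2)S}$, obtained by lifting a packing of the unit ball of $\mathbb R^{N-2}$.

Separation also gives $\log(|Z||U|)\le CNS$. For $(z,u)\in Z\times U$, let $v_{z,u}$ be the unit vector with first $N-1$ coordinates $z+r_0u$ and positive last coordinate. Using independent GOE matrices $G_0$ and $G_{z,i}$, define

$$X_{z,u}=\sqrt{1-r_0^2}\,G_0+r_0\sum_{i=1}^{N-1}u_iG_{z,i}.$$

The correlation of $X_{z,u}$ and $X_{z',u'}$ is $1-\frac12r_0^2\|u-u'\|^2$ if $z=z'$, and $1-r_0^2$ otherwise. The vectors $v_{z,u}$ have nonnegative scalar products, so

$$\langle v_{z,u},v_{z',u'}\rangle^{d-2}\le\langle v_{z,u},v_{z',u'}\rangle\le1-\tfrac12\|z-z'+r_0(u-u')\|^2.$$

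The hypothesis of Lemma 12 therefore holds.

**Step 2: a second moment for fixed $z$.** Let $Q=\#\{u:X_{z,u}\in A\}$. For $t\ge e^{-S}$, at most $(3te^S)^{N-1}$ points of $U$ lie within distance $t$ of a given point. This is a fraction at most $3^Ne^{2S}t^N$ of $U$.

Split the distinct pairs into $O(S)$ dyadic distance classes, and apply (10) with $r=r_0\|u-u'\|/\sqrt2$. We get

$$\frac{\mathbb EQ^2}{(\mathbb EQ)^2}\le\frac1{|U|\gamma(A)}+e^{o(NS)}\max_{e^{-S}\le t\le2}t^N(r_0t)^{-(1-\delta)N}\le r_0^{-(1-\delta)N}e^{o(NS)}.$$

By Cauchy–Schwarz, $\mathbb P\{Q>0\}\ge2r_0^{(1-\delta/2)N}$.

**Step 3: raising the probability.** Let $\mathcal G=\{Y:N\mathcal I(\nu_Y)\le2\alpha S\}$. Lemma 9(a) gives $\gamma(\mathcal G^c)\le r_0^N$. By Step 2, some $Y_0\in\mathcal G$ therefore satisfies

$$\mathbb P\{Q>0\mid G_0=Y_0\}\ge r_0^{(1-\delta/2)N}.$$

Given $G_0$, different values of $z$ give independent trials, and $|Z|\,r_0^{(1-\delta/2)N}\to\infty$. Hence, given $G_0=Y_0$, some $X_{z,u}$ belongs to $A$ with probability $1-o(1)$.

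We next replace $Y_0$ by an arbitrary $Y\in\mathcal G$. Apply Lemma 10(c) with $h=\theta\eta/18$ and $J=2\alpha S/N$. If $2\alpha\le(\theta/18)^3$, then (5) gives $N\Delta'\le C\sqrt\alpha\,m$, with $C$ independent of $\alpha$. Fix $\alpha$ so small that also $2N\Delta'\le\ell$. Together with (7), this gives $\mathcal N(Y_0,x)\le\mathcal N(Y,x-9h)+\ell$ for all $x$. Therefore

$$\mu_i(Y)\ge\mu_{i+\ell}(Y_0)-\theta\eta/2\qquad(1\le i\le N-\ell).$$

Align the $i$th eigenvector of $Y$ with the $(i+\ell)$th eigenvector of $Y_0$. This gives an orthogonal matrix $O$ such that $OYO^{\mathsf T}\succeq Y_0-\frac12\theta\eta I$ on a subspace of codimension $\ell$. By the min-max principle, for every symmetric $H$,

$$\mu_{k-\ell}\Big(\sqrt{1-r_0^2}\,OYO^{\mathsf T}+H\Big)\ge\mu_k\Big(\sqrt{1-r_0^2}\,Y_0+H\Big)-\frac{\theta\eta}2 .$$

The joint law of the $G_{z,i}$ is invariant under simultaneous conjugation. Since $G_0\in\mathcal G$ with probability $1-o(1)$, we conclude that

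$$\mathbb P\Big\{\max_{z,u}\mu_{k-\ell}(X_{z,u})\ge E+\theta\eta/2\Big\}\to1. \tag{11}$$

**Step 4: return to the tensor.** Let $\Phi$ be the average of $\mu_{k-2\ell+1},\dots,\mu_{k-\ell}$. It is $\ell^{-1/2}$-Lipschitz in Frobenius norm. Thus $\max\Phi(X_{z,u})$ and $\max\Phi(G(v_{z,u}))$ are $\sqrt{2/(N\ell)}$-Lipschitz functions of standard Gaussian vectors. By (5), $N\ell\eta^2\ge N^{1/4}$.

Gaussian concentration and (11) give $\mathbb E\max\Phi(X_{z,u})\ge E+\theta\eta/2-o(\eta)$. The error in Lemma 12 is $O(\sqrt S/m)=o(\eta)$. A second use of concentration gives $\max\Phi(G(v_{z,u}))\ge E$, outside an event of probability at most $2\exp(-cN^{1/4})$.

For a maximizing vector $v$, we then have $\mathcal N(G(v),E)>k-2\ell$. Equation (8) and the Borel–Cantelli lemma complete the proof. ∎

### 4.6 The edge window: proof of Theorem 2

Put $E=2+sw$. For fixed $t>0$, let $\nu_t$ have density

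$$f_t(x)=\frac1{2\pi}\sqrt{\Big(4-x^2+\frac{4tw^2}{x-E}\Big)_+},$$

and let $\nu_0=\rho$.

**Optimality of $\nu_t$.** The expression in parentheses is concave on $(-\infty,E)$ and decreasing on $(E,\infty)$. It has three zeros $e_1<0<e_2<E<e_3$, with $e_2,e_3=2+O(w)$. The support of $\nu_t$ is $[e_1,e_2]\cup[E,e_3]$.

Let $g(z)$ be the branch of $(z^2-4-4tw^2/(z-E))^{1/2}$ that is analytic off this support and equals $z-2/z+O(z^{-2})$ at infinity. Its boundary values satisfy $\Im g(x+i0)=2\pi f_t(x)$. Cauchy's formula gives

$$\int\frac{d\nu_t(x)}{z-x}=\frac{z-g(z)}2,$$

so $\nu_t$ is a probability measure. Moreover, $V(x)=x^2/4-\int\log|x-y|\,d\nu_t(y)$ is continuous and has derivative $\frac12\Re g(x+i0)$ for $x\ne E$. This derivative is negative to the left of $e_1$, zero on the support, and positive on $(e_2,E)$ and $(e_3,\infty)$.

Consequently $V\ge V(e_1)+\tau(t)\mathbf 1_{[E,\infty)}$, with equality on the support, where

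$$\tau(t)=\frac12\int_0^E\sqrt{\Big(x^2-4+\frac{4tw^2}{E-x}\Big)_+}\,dx.$$

Write $\kappa(t)=F_{\nu_t}(E)$. The identity $\mathcal I(\nu)=\mathcal I(\nu_t)+\int V\,d(\nu-\nu_t)+\frac12\|\nu-\nu_t\|_*^2$ now yields

$$\mathcal I(\nu)\ge\mathcal I(\nu_t)+\tau(t)\big(F_\nu(E)-\kappa(t)\big). \tag{12}$$

This also holds for $t=0$, by (3).

**Energy of $\nu_t$.** Substituting $x=E\pm wy$ and using dominated convergence, we find

$$\kappa(t)/w^{3/2}\to K_s(t),\qquad\tau(t)/w^{3/2}\to\pi K_{-s}(t).$$

For $t<t'$, two applications of (12) give

$$\tau(t)\big(\kappa(t')-\kappa(t)\big)\le\mathcal I(\nu_{t'})-\mathcal I(\nu_t)\le\tau(t')\big(\kappa(t')-\kappa(t)\big).$$

Sum over a partition of $[0,t]$, let $N\to\infty$, and then refine the partition. This shows that $\mathcal I(\nu_t)/w^3\to I_s(t)$. Since $Nw^3=12S$ and $Nw^{3/2}=m$,

$$N\mathcal I(\nu_t)\sim12\,I_s(t)\,S,\qquad NF_{\nu_t}(E)\sim K_s(t)\,m. \tag{13}$$

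**Upper bound.** Fix $t>t_s$, and take $\delta$ so small that $12I_{s-\delta}(t)>1+\delta$. Use (12) and (13) with $s-\delta$ in place of $s$. They show that every measure in Proposition 6 satisfies $NF_\nu(E-\delta w)\le(K_{s-\delta}(t)+o(1))m$. Hence $\limsup\mathcal N^\star(E)/m\le K_{s-\delta}(t)+\delta$. Let $\delta\downarrow0$ and then $t\downarrow t_s$.

**Lower bound.** Fix $0<t<t_s$. We have $f_t\le\rho$ to the left of $E$ and $f_t\ge\rho$ to the right, so $F_{\nu_t}\ge F$. For $-2\le x\le2-Cw$, the inequality $\sqrt a-\sqrt{(a-b)_+}\le b/\sqrt a$ gives

$$F_{\nu_t}(x)-F(x)\le Cw^2\int_{-2}^x\frac{dy}{(2-y)\sqrt{4-y^2}}\le Cw^2\sqrt{\frac{2+x}{2-x}}.$$

On the other hand, $F(x)-F(x+h)\ge ch\sqrt{(2+x+h)(2-x)}$ whenever $0<h\le(2-x)/2$. Taking $h=C_1w^2/(2-x)$ with $C_1$ large, we obtain $F_{\nu_t}(x+h)\le F(x)$ for $-2\le x\le2-C_2w$.

Since $e_3=2+O(w)$, the increasing map that transports $\rho$ to $\nu_t$ moves each $x$ by at most $C\min(w,w^2/(2-x))$. Therefore

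$$NW_2(\nu_t,\rho)^2\le CN\int_0^4\min(w^2,w^4y^{-2})\sqrt y\,dy\le CNw^{7/2}=Cm\eta^2.$$

Also $f_t(x)\le C(1+|x-E|^{-1/2})$, so $\nu_t$ is admissible. By (13) and Remark 8, Proposition 7 applies when $\delta$ is small. The formula for $f_t$ gives $N\nu_t([E,E+\theta w])\le C\sqrt\theta\,m$. Thus $\liminf\mathcal N^\star(E)/m\ge K_s(t)-C\sqrt\theta-\theta$. Let $\theta\downarrow0$ and then $t\uparrow t_s$. ∎

### 4.7 Above the window: proof of Theorem 3

Proposition 6 and Lemma 10(a) give

$$\mathcal N^\star(2+\varepsilon)\le\frac32(1+\delta)S\big((1-\delta)\varepsilon\big)^{-3/2}+\delta m+1=\Big(\frac38+O(\delta)\Big)m.$$

For the lower bound, let $\kappa=\frac38(1-6\delta)m/N$. Then $\kappa\varepsilon^{-3/2}\le(w/\varepsilon)^3\to0$. The rightmost part of $\rho$ of mass $\kappa$ has width $O(\kappa^{2/3})=o(\varepsilon)$ and density $O(\kappa^{1/3})$. Form $\nu$ by translating this part so that its support starts at $2+(1+\delta)\varepsilon$.

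This measure is admissible, and $NW_2(\nu,\rho)^2\le CN\kappa\varepsilon^2\le Cm\eta^2$. The bounds on width and density give

$$\int\zeta\,d\nu\sim\frac23(1+\delta)^{3/2}\kappa\varepsilon^{3/2},\qquad\|\nu-\rho\|_*^2\le2\kappa^2\log\big(C\varepsilon\kappa^{-2/3}\big)=o(\kappa\varepsilon^{3/2}).$$

Hence $N\mathcal I(\nu)\sim(1-6\delta)(1+\delta)^{3/2}S$, which is below $(1-3\delta)S$ for small $\delta$. Proposition 7 with $\theta=\delta$ and Remark 8 give $\mathcal N^\star(2+\varepsilon)\ge(\frac38-O(\delta))m$. Let $\delta\downarrow0$. ∎

### 4.8 Below the window: proof of Theorem 4

Put $E=2-\varepsilon$. The first assertion is that $\mathcal N^\star(E)-NF(E)\sim\frac{\sqrt2}\pi m$.

**Upper bound.** Apply Lemma 10(b) to the measure in Proposition 6, with $x=E-\delta\eta$, $h=\delta\eta$ and $R=2\varepsilon$. By (4), $\log(R/h)\sim L$. Moreover,

$$N\big(F(E-2\delta\eta)-F(E)\big)=O(\delta m),\qquad S\varepsilon^{-3/2}\le\sqrt{N\log N}=o(m).$$

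It follows that $\mathcal N^\star(E)-NF(E)\le(\frac{\sqrt2}\pi+O(\delta))m$.

**Lower bound.** Now put $R=\varepsilon/2$ and $a=(1-2\delta)\frac{\sqrt2}\pi\frac m{NL}$. For $\eta\le h\le R$, let $\sigma_h$ have density

$$\rho(x)+\frac a{x-E}\,\mathbf 1_{\{h<|x-E|<R\}}.$$

On $[E-R,E+R]$, the density $\rho$ has order $\sqrt\varepsilon$, while $a/\eta=O(\sqrt\varepsilon/L)$. So $\sigma_h$ is a probability measure whose density has order $\sqrt\varepsilon$ on this interval. We have

$$F_{\sigma_h}(x)-F(x)=a\log_+\frac R{\max(h,|x-E|)}. \tag{14}$$

Its quantiles differ from those of $\rho$ by $O(aL/\sqrt\varepsilon)=O(\eta)$, so it is admissible.

Let $\operatorname{Si}$ denote the sine integral. The Fourier transform of $\sigma_h-\rho$ has modulus $2a|\operatorname{Si}(R\xi)-\operatorname{Si}(h\xi)|$. Using $\operatorname{Si}(y)=O(y)$ and $\operatorname{Si}(y)=\frac\pi2+O(1/y)$ in (3), we find

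$$N\mathcal I(\sigma_h)=\frac{\pi^2}2Na^2\Big(\log\frac Rh+O(1)\Big)=(1-2\delta)^2\frac SL\Big(\log\frac Rh+O(1)\Big). \tag{15}$$

Take $\nu=\sigma_\eta$. Then $N\mathcal I(\nu)\le(1-3\delta)S$.

To verify (6), note that $\sigma_\eta$ and $\sigma_h$ agree outside $[E-h,E+h]$. By (14), the increasing transport between them moves a point $x$ of this interval by at most $Ca\varepsilon^{-1/2}\log(h/|x-E|)$. Hence

$$NW_2(\sigma_\eta,\sigma_h)^2\le\frac{CNa^2h}{\sqrt\varepsilon}\le\frac{Cm\eta h}{L^2}\le\frac{m\eta h}4.$$

Given $r\in[e^{-(1-\delta)S},1]$, take $\nu^{(r)}=\sigma_h$ with $h=\min(R,r^2/(m\eta))$. By (5), $h\ge\eta$, and the first condition in (6) holds.

For the second, put $y=S-\log(1/r)\in[\delta S,S]$. By (4) and (5), there is $0\le\omega=o(S)$, independent of $r$, such that

$$\log\frac Rh\le\big(L-2(y-\omega)\big)_+\le\frac LS(S-y+\omega)=\frac LS\Big(\log\frac1r+\omega\Big).$$

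The middle inequality uses $L\le2S$ and $y\ge\omega$. Together with (15), this proves (6). Proposition 7 and (14) now give

$$\mathcal N^\star(E)\ge NF(E+\theta\eta)+Na\log\frac R\eta-\theta m-1\ge NF(E)+\Big(\frac{\sqrt2}\pi-O(\delta+\theta)\Big)m.$$

Letting $\delta,\theta\downarrow0$ proves the first assertion.

**Kolmogorov distance.** Take $\varepsilon=2$, so that $\frac{\sqrt2}\pi m\sim\frac1{2\pi}\sqrt N\log N$. The first assertion gives the lower bound in (2).

For the upper bound, let $\nu$ be a measure from Proposition 6. Apply Lemma 10(b) with $R=2$ and $h=\delta\eta$ at every $x\in[0,2]$. Monotonicity covers $x>2$, and reflection covers $x<0$. Since $F$ is Lipschitz and $N\eta\le m$, we obtain $N\sup_x|F_\nu(x)-F(x)|\le(\frac{\sqrt2}\pi+O(\delta))m$. The two inequalities in Proposition 6 finish the proof. ∎

### 4.9 Tensor eigenvectors: proof of Proposition 5

Fix $b>0$. By Lemma 9(a), a GOE matrix $X$ has $\mathcal I(\nu_X)\le C_b/N$ outside an event of probability $e^{-bN}$. Lemma 10(c), with $h=N^{-1/3}$ and with $h=N^{-1/2}$, then gives the two asserted bounds for $X$, with a constant depending on $b$.

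Put $\Pi=I-uu^{\mathsf T}$. The matrix $\Pi M(u)\Pi$ differs by bounded rank from both $G(u)$ and $\frac2{\beta_d}\mathcal Y\cdot u^{d-2}$. After enlarging the constant, call $u$ *bad* if $\Pi M(u)\Pi$ violates one of the two bounds. Each fixed $u$ is bad with probability at most $e^{-bN}$.

We count bad critical points by the Kac–Rice formula, as in Auffinger et al. (2013). The spherical gradient of $\mathcal Y\cdot u^d$ is Gaussian with covariance $(d/N)I$. In a basis beginning with $u$, it involves only entries with exactly $d-1$ indices equal to $1$. It is therefore independent of $\mathcal Y\cdot u^d$ and $\Pi M(u)\Pi$, which determine the spherical Hessian $H(u)$. Since $\mathbb E\|H(u)\|\le C$, Gaussian concentration gives $\mathbb E\det H(u)^2\le\mathbb E\|H(u)\|^{2N-2}\le C^N$.

By Cauchy–Schwarz, the expected number of bad critical points is at most

$$|\mathbb S^{N-1}|\Big(\frac N{2\pi d}\Big)^{(N-1)/2}C^Ne^{-bN/2}\le C_1^Ne^{-bN/2},$$

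where $C_1$ does not depend on $b$. Choose $b$ large and apply the Borel–Cantelli lemma. ∎

## Appendix A: Proofs of the estimates for a single matrix

### A.1 Proof of Lemma 9

Regularizing the logarithm and localizing particles in quantile cells are standard Coulomb gas techniques (Ben Arous and Guionnet, 1997; Chafaï et al., 2018). We give the details because we need errors of order $N$ rather than $N\log N$.

The unordered GOE eigenvalues have density

$$Z_N^{-1}\exp\Big(\frac12\sum_{i\ne j}\log|x_i-x_j|-\frac N4\sum_ix_i^2\Big).$$

Mehta's integral (Anderson et al., 2010, Section 2.5) gives

$$Z_N=(2/N)^{N(N+1)/4}(2\pi)^{N/2}\prod_{j=1}^N\frac{\Gamma(1+j/2)}{\Gamma(3/2)}.$$

By Stirling's formula,

$$\log Z_N=-\tfrac38N^2+\tfrac12N\log N+O(N). \tag{16}$$

*(a)* Let $k(x)=\int_0^\infty\log|x+iy/N|\,e^{-y}dy$. Then $k(x)\ge\log|x|$ and $k(0)=-\log N+O(1)$. The integral of $k-\log|\cdot|$ over $\mathbb R$ is $\pi/N$, so its convolution with $\rho$ lies between $0$ and $1/N$. For signed measures $\sigma$ of mass zero,

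$$\|\sigma\|_N^2:=-\iint k(x-y)\,d\sigma\,d\sigma=\int_0^\infty\frac{|\hat\sigma(\xi)|^2}{1+\xi/N}\,\frac{d\xi}\xi .$$

Let $\rho_X$ be the empirical spectral measure, and put $\mathcal I_N=\frac12\|\rho_X-\rho\|_N^2+\int\zeta\,d\rho_X$. Replace the logarithm by $k$, add the diagonal terms, and expand around $\rho$. The diagonal correction cancels the term $\frac12N\log N$ in (16), so the density is at most $\exp(-N^2\mathcal I_N+CN)$. Therefore

$$\mathbb E\exp\big((N^2-N)\mathcal I_N\big)\le e^{CN}\Big(\int e^{-\zeta(x)}dx\Big)^N\le e^{C'N}. \tag{17}$$

Let $\chi$ be uniform on $[0,h]$, with $h=N^{-2/3}$. Since $|\hat\chi(\xi)|^2\le\min(1,2/(h\xi))$, we have $(1+\xi/N)|\hat\chi(\xi)|^2\le1+2N^{-1/3}$. Also $\|\rho*\chi-\rho\|_*^2\le h^2\int_0^\infty\xi|\hat\rho(\xi)|^2d\xi\le Ch^2$. Thus

$$\|\nu_X-\rho\|_*\le(1+2N^{-1/3})^{1/2}\|\rho_X-\rho\|_N+Ch.$$

The formula for $\zeta$ gives $\zeta(2+by)\le b^2\zeta(2+y)$ for $b\ge1$ and $y\ge0$. Distinguishing whether $|x|-2$ exceeds a large multiple of $h$, we deduce that $\zeta(x+y)\le(1+\delta/2)\zeta(x)+C_\delta h^{3/2}$ for $|y|\le h$. Altogether, $\mathcal I(\nu_X)\le(1+\delta/2)\mathcal I_N+C_\delta/N$. Now apply Markov's inequality to (17).

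*(b)* Let $f$ be the density of $\nu$. Draw $x_i$ independently with densities $Nf\mathbf 1_{D_i}$, and let $x_i'$ be independent copies. Jensen's inequality gives

$$\log\gamma(A_\nu)\ge\log\frac{N!}{Z_N}-N^2\Big(\mathcal I(\nu)+\frac38\Big)-\frac12\sum_i\mathbb E\log|x_i-x_i'|-N\log N-N\int f\log f .$$

Since $\nu$ is supported in $[-3,3]$, concavity gives

$$\sum_i\mathbb E\log|x_i-x_i'|\le\sum_i\log|D_i|\le N\log(6/N).$$

Insert (16) to conclude.

*(c)* Admissibility gives $|D_i|\le C(\eta+N^{-2/3})\le C\eta$, so $\sum_i|D_i|^2\le C\eta$. The same holds for the cells $D_i'$ of $\nu'$. At every quantile level in the $i$th cell, $|\mu_i(X)-\mu_i(X')|$ is at most the distance between the two quantiles plus $|D_i|+|D_i'|$. Square, average over these levels, and sum over $i$. ∎

### A.2 Proof of Lemma 10

*(a)* This follows from (3) and $\zeta(2+y)\ge\frac23y^{3/2}$.

*(b)* Let $\varphi$ be the continuous trapezoid that equals $1$ on $[x,2+R]$ and vanishes outside $[x-h,2+2R]$. Its derivative is the difference of two uniform probability densities, of widths $h$ and $R$, supported in an interval of length at most $4R$. A uniform law of width $h$ has logarithmic energy $\frac32-\log h$. Hence

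$$\|\varphi'\|_*^2\le3-\log h-\log R+2\log(4R)\le\log(R/h)+6.$$

By Plancherel's identity and Cauchy–Schwarz,

$$\Big|\int\varphi\,d(\nu-\rho)\Big|\le\frac1\pi\|\varphi'\|_*\|\nu-\rho\|_*\le\frac1\pi\sqrt{2J\big(\log(R/h)+6\big)}.$$

The upper bound follows from $F_\nu(x)\le\int\varphi\,d\nu+F_\nu(2+R)$ and part (a). The lower bound is trivial if $x+h\ge2$. Otherwise, use the trapezoid that rises on $[x,x+h]$.

*(c)* Measures of finite energy have no atoms, so by reflection we may assume that $x\ge0$. Put $\vartheta=Jh^{-3}$.

First let $x\le2$. Set $y=\max(1,(2-x)/h)$, and use part (b) with $R=h\max(y,\vartheta^{1/3})$. This gives $\Delta\le C\sqrt{J\log(2+y+\vartheta)}$. Enlarging the shift from $h$ to $2h$ gains

$$F(x-2h)-F(x-h)\ge ch^{3/2}\sqrt y=c\sqrt{Jy/\vartheta}.$$

The same gain holds for $F(x+h)-F(x+2h)$ if $x+4h\le2$. If $x+4h>2$, the desired lower bound is trivial.

The remaining error is at most $\sqrt J$ times

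$$\sup_{y\ge1}\Big(C\sqrt{\log(2+y+\vartheta)}-c\sqrt{y/\vartheta}\Big)_+ .$$

This supremum vanishes for small $\vartheta$, and is $O(\sqrt{\log(1+\vartheta)})$ otherwise. This proves the claim for $x\le2$, with shift $2h$ in the upper bound. Monotonicity extends it to $x\le2+2h$.

For $x>2+2h$, use part (a) if $\vartheta\le1$. If $\vartheta>1$, use $F_\nu(x)\le F_\nu(2)\le Ch^{3/2}+\Delta'$ and $h^{3/2}\le\sqrt J$. ∎

## Appendix B: Gaussian tools

**Concentration.** If $g$ is a standard Gaussian vector and $f$ is $\Lambda$-Lipschitz, then $\mathbb P\{|f(g)-\mathbb Ef(g)|>t\}\le2e^{-t^2/(2\Lambda^2)}$.

**Interpolation.** Let $g,g'$ be independent centered Gaussian vectors with covariances $\Sigma,\Sigma'$, and put $g_t=\sqrt t\,g+\sqrt{1-t}\,g'$. If $f$ is smooth with bounded first and second derivatives, Stein's lemma gives

$$\frac d{dt}\mathbb Ef(g_t)=\frac12\,\mathbb E\operatorname{tr}\big((\Sigma-\Sigma')\nabla^2f(g_t)\big).$$

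**Kac–Rice formula** (Azaïs and Wschebor, 2009, Chapter 6). Let $f$ be a polynomial with jointly Gaussian coefficients whose spherical gradient is nondegenerate at each point. Let $\mathcal B_u$ be an event determined measurably by $u$, $f(u)$ and the spherical Hessian $\nabla^2f(u)$. The expected number of critical points $u$ at which $\mathcal B_u$ holds is

$$\int_{\mathbb S^{N-1}}p_{\nabla f(u)}(0)\;\mathbb E\big[|\det\nabla^2f(u)|\,\mathbf 1_{\mathcal B_u}\,\big|\,\nabla f(u)=0\big]\,du .$$
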